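\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\err}{\mathit{err}}
\newcommand{\thr}{\mathit{thr}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\langle\rangle}
\newenvironment{sketch}{\par\smallskip\noindent\emph{Proof sketch.}}{\par\smallskip}

\begin{document}

\title{Synchronous Agents, Hidden Attempts, and Blame --- Decidability and a Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Synchronous Agents, Hidden Attempts, and Blame}
\institute{}
\maketitle

\begin{abstract}
When agents breach a contract, whoever assigns blame often sees what happened but not what each agent attempted. We consider synchronous agents on a finite-state arena whose transitions are public and whose moves are hidden. The agents are given a randomised protocol that depends on the public record, and one coalition from a given family may deviate from it. Whenever the record shows a breach a judge must name an agent, and it errs if that agent is outside the coalition. We show that the optimal error is polynomially related to the threshold of a perfect-information game with a single real register, with bounds that depend only on the numbers of agents and coalitions. For $\omega$-regular breach conditions we use this to decide whether the error can be made arbitrarily small, and whether it can be made zero. For contracts whose violations are repaired and counted we prove a power law. For every small enough fixed error, the number of violations in $T$ rounds from which blame can be assigned is $\Theta(T^\alpha)$, where $\alpha$ is rational and computable. Every rational in $[0,1]$ occurs, already with two agents and deterministic transitions.
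\end{abstract}

\section{Introduction}

A contract between agents is hard to enforce unless a breach can be traced to one of them. Two requirements pull in opposite directions. Every breach should be blamed on somebody, and an agent that does its part should not be blamed. Whether both can be met depends on the evidence that an interaction leaves behind.

Kharraz, Azzopardi, Schneider and Leucker~\cite{KASL} give a deontic logic for two synchronous parties, with reparations, a blame semantics, and a score that counts each party's violations. They point out that the successful actions lose information about failed attempts, and so they assign blame from the complete traces of attempts. They leave open the synthesis of strategies, the analysis of scores, and the extension to more parties. An arbiter, however, may have only a log of outcomes. This paper takes up the three questions for such an arbiter.

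We model a contract and its log as a finite graph, in which the hidden moves of the parties determine a public edge. Innocence means following an agreed \emph{protocol}, as in the work of Alon, Gunby, He, Shmaya and Solan on identifying a deviator~\cite{Alon}. A protocol reads the public record, and may use randomisation and unbounded memory. We ask for a protocol and a \emph{judge} that names a party after every breach and is rarely wrong. When all moves are visible and one party deviates, any protocol that rarely causes a breach has such a judge~\cite{Alon}. With hidden moves this fails, and the protocol has to be designed to produce evidence. Randomisation is essential for this (Example~\ref{ex:robots}), whereas the decision procedures we know for hidden moves treat deterministic strategies~\cite{BR,Bouyer,BBMU}.

Our main tool is a reduction to one dimension (Theorem~\ref{thm:main}). A judge naturally keeps one measure of evidence against each coalition that might be deviating. We show that, at a polynomial loss in the error, the protocol can be chosen from the \emph{product} of these measures. This holds for any number of parties, any family of coalitions and any Borel breach condition, and the loss does not depend on the arena.

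For $\omega$-regular breach conditions we deduce that it is decidable whether the error can be made arbitrarily small, and also whether it can be made zero (Theorem~\ref{thm:decide}). By contrast, the analogous limit question for systems with a hidden state is undecidable even for one blind agent~\cite{GO}.

When violations are repaired and the interaction continues, blame may become possible only after many of them. We determine how many. For every small enough fixed error, the optimal threshold over $T$ rounds is $\Theta(T^\alpha)$ for a computable rational $\alpha$ (Theorem~\ref{thm:power}). So thresholds such as $\log T$ or $\sqrt{T\log T}$ never arise. The classification is exact, since each rational in $[0,1]$ is the exponent of a deterministic two-party arena (Theorem~\ref{thm:all}).

Section~\ref{sec:prelim} fixes notation and recalls the tools we use. Section~\ref{sec:blame} defines blame from a record and proves the reduction, and Section~\ref{sec:analysis} derives the decision procedures and the power law. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and open questions. Proofs that are sketched or omitted in the text are given in full in the appendix.

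\section{Preliminaries}\label{sec:prelim}

We write $\Delta(X)$ for the set of probability distributions on a finite set $X$, and $\langle q,g\rangle$ for $\sum_x q(x)g(x)$.

\smallskip\noindent\textbf{Arenas}
An \emph{arena} for parties $0,\dots,n-1$ has a finite directed multigraph $(S,E)$ and an initial state $s_0$. The set $E_s$ of edges leaving $s$ is non-empty, and $e^+$ is the target of $e$. At state $s$ each party $i$ simultaneously picks a move $a_i$ from a finite non-empty set $A_i(s)$. An edge is then drawn from a distribution $\pi(s,a)\in\Delta(E_s)$ with rational probabilities. We extend $\pi$ multilinearly to mixed moves. The arena is \emph{deterministic} if each $\pi(s,a)$ is a point mass.

For a contract in the sense of~\cite{KASL}, a move is a set of attempted actions, the states are those of a monitor for the contract, and an edge is what the monitor logs in one round. Different moves may produce the same edge.

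\smallskip\noindent\textbf{Records}
A \emph{record} is an infinite path from $s_0$, and a \emph{finite record} is a prefix of one. We write $\emp$ for the empty prefix and $s_u$ for the state reached by $u$. For a function $h$ on finite records, $h(u\,\cdot)$ is the vector $(h(ue))_{e\in E_{s_u}}$. A \emph{law} is a probability measure $P$ on records. When the prefix $u$ has probability $P(u)>0$, we write $P_u$ for the conditional distribution of the next edge. An \emph{$\omega$-regular} set of records is given by a deterministic parity automaton over $E$. After a product construction we may assume that it is a parity condition on the states of the arena.

\smallskip\noindent\textbf{Real Arithmetic}
\emph{Definable} means first-order definable in $(\mathbb{R},+,\cdot,<)$. We use three standard facts~\cite{BPR}. This theory has effective quantifier elimination. A definable set with empty interior lies in the zero set of a non-zero polynomial. A function $f:[1,\infty)\to(0,\infty)$ that is definable with real parameters satisfies $f(t)=\Theta(t^\alpha)$, as $t\to\infty$, for some rational $\alpha$.

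\smallskip\noindent\textbf{Supermartingales}
By Ville's inequality, a non-negative supermartingale that starts at $r$ ever reaches $1$ with probability at most $r$. We need a converse. It is Martin's argument for Blackwell games~\cite{Martin} (see also~\cite{FS}), and we prove the form we use in Appendix~\ref{app:martin}.

\begin{lemma}[Martin's alternative]\label{lem:martin}
Let $B$ be a Borel set of records and $r\in(0,1)$. For each finite record $u$ let $\Phi_u:[0,1]^{E_{s_u}}\to[0,1]$ be continuous with $\Phi_u(0)=0$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] There is a function $h$ from finite records to $[0,1]$ such that $h(\emp)=r$, $\Phi_u(h(u\,\cdot))\le h(u)$ for all $u$, and every record in $B$ has a prefix where $h=1$.
\item[(ii)] For every $\eta>0$ there are vectors $g_u\in[0,1]^{E_{s_u}}$ with the following property. If a law $P$ satisfies $\langle P_u,g_u\rangle\ge\Phi_u(g_u)$ whenever $P(u)>0$, then $P(B)\ge r-\eta$.
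\end{enumerate}
\end{lemma}

\section{Blame from a Public Record}\label{sec:blame}

A \emph{coalition} is a non-empty set of parties. A \emph{threat model} is a family $\HH$ of coalitions, one of which may deviate. We write $N=|\HH|$. Examples are all singletons (one deviator), and all complements of singletons (each party is protected against all the others). With two parties these coincide.

A family $J$ of coalitions is \emph{ambiguous} if no party belongs to all its members. An ambiguous family has at least two members. We assume that $\HH$ is ambiguous, since otherwise one party can always be blamed.

\begin{definition}[Protocols]
Let $X_s=\prod_i\Delta(A_i(s))$. A \emph{protocol} $\sigma$ assigns to each finite record $u$ an element $\sigma(u)\in X_{s_u}$. For $H\in\HH$ and $x\in X_s$ let
\[
D_H(s,x)=\mathrm{conv}\Big\{\pi\big(s,a,(x_i)_{i\notin H}\big)\ \Big|\ a\in\prod_{i\in H}A_i(s)\Big\}.
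\]
We write $\PP_H(\sigma)$ for the set of laws $P$ with $P_u\in D_H(s_u,\sigma(u))$ whenever $P(u)>0$.
\end{definition}

These are exactly the laws that arise when the parties outside $H$ follow $\sigma$ with independent coins and $H$ behaves arbitrarily. The coalition may coordinate, and may see all earlier moves of all parties.

\begin{definition}[Judges and error]
Let $W$ be a Borel set of records, the \emph{breach condition}. A \emph{judge} is a Borel map from $W$ to distributions on the parties. The party drawn is the \emph{verdict}. The \emph{error} of a protocol $\sigma$ with a judge is
\[
\max_{H\in\HH}\ \sup_{P\in\PP_H(\sigma)}\ P[\text{the record is in $W$ and the verdict is not in $H$}].
\]
We write $\err(W)$ for the infimum of the error over all protocols and judges.
\end{definition}

For single deviators and visible moves this is the error of~\cite{Alon}. It differs from the norm-based blame of~\cite{KASL} in that no breach may go unblamed. A small error also forces the protocol to respect the contract. Indeed, the law of fully compliant play lies in every $\PP_H(\sigma)$ and every verdict is wrong for some $H$, so compliant play ends in $W$ with probability at most $N$ times the error.

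\begin{example}\label{ex:robots}
We vary the lifting robots of~\cite{KASL}. In each round robot~0 grips a package on the left, grips it on the right, or releases it. Robot~1 holds it, pulls left, or pulls right. The log reads \emph{dropped} if robot~0 releases or robot~1 pulls on the gripped side. It reads \emph{torn} if robot~0 grips one side and robot~1 pulls on the other, and \emph{lifted} otherwise. Drops and tears are violations. Let $W$ say that there are infinitely many.

Every deterministic protocol has error at least $1/2$. Whenever it prescribes a successful lift, either robot can cause a drop instead, so there is a record in $W$ that either robot can force alone.

Now let robot~1 hold and robot~0 choose its grip by a fair coin. Blame robot~1 if a package is ever torn, and robot~0 otherwise. Robot~0 cannot cause a tear, and robot~1 causes $B$ drops before its first tear with probability at most $2^{-B}$. The error is zero.
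\end{example}

The definitions depend on the arena only through its graph and the sets $X_s$ and $D_H(s,x)$. We call a graph with arbitrary non-empty sets $X_s$ and non-empty compact sets $D_H(s,x)\subseteq\Delta(E_s)$ a \emph{system}. We prove the reduction for systems, as Section~\ref{sec:analysis} applies it to modified arenas.

\subsection{The Evidence Game}

A \emph{bet against $H$} at $(s,x)$ is a map $z:E_s\to(0,\infty)$ such that $\langle q,z\rangle\le1$ for all $q\in D_H(s,x)$. A capital that is multiplied by such bets is a supermartingale when $H$ is the deviating coalition. A large gain therefore discredits that explanation of the record~\cite{SV}.

Keeping one capital for each coalition leads to a game in $N$ dimensions. The following game keeps only their product.

\begin{definition}[Evidence game]
For $\rho\in(0,1)$, the game $\Gamma_\rho(W)$ is played with perfect information by Prosecution and Defence. A position is a triple $(s,J,p)$ with $s\in S$, $J\subseteq\HH$ ambiguous, and $p>0$. Play starts at $(s_0,\HH,\rho)$, and a round goes as follows.
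\begin{enumerate}
\item Prosecution picks $x\in X_s$ and, for each $H\in J$, a bet $z_H$ against $H$ at $(s,x)$.
\item Defence picks $e\in E_s$ and an ambiguous $J'\subseteq\{H\in J\mid p\,z_H(e)<1\}$.
\item If $J'=J$, the next position is $(e^+,J,\,p\prod_{H\in J}z_H(e))$. Otherwise it is $(e^+,J',\rho)$, and a new \emph{phase} begins.
\end{enumerate}
Defence wins if it can always move and the record it builds is in $W$. Otherwise Prosecution wins. Let $\gamma(W)$ be the infimum of the $\rho$ for which Prosecution has a winning strategy, or $1$ if there is none.
\end{definition}

The product has two useful properties. Its next value depends on the capitals only through its current value. Also, while all capitals are below $1$, it is a lower bound for each of them.

\begin{theorem}[Soundness and completeness]\label{thm:main}
For every system, threat model, Borel set $W$ and $\rho\in(0,1)$, the following hold.
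\begin{enumerate}
\item[(a)] If Prosecution wins $\Gamma_\rho(W)$, there are a protocol $\sigma$ and a rule that reads the record and announces at most one party, at a finite time. It announces a party on every record in $W$. Under any $P\in\PP_H(\sigma)$ it announces a party outside $H$ with probability at most $N\rho^{1/N}$.
\item[(b)] If $\err(W)<\frac1n(\rho/2^N)^N$, then Prosecution wins $\Gamma_\rho(W)$.
\end{enumerate}
Consequently
\begin{equation}\label{eq:main}
\frac1n\Big(\frac{\gamma(W)}{2^N}\Big)^{N}\ \le\ \err(W)\ \le\ N\,\gamma(W)^{1/N}.
\end{equation}
\end{theorem}

\begin{proof}
(a) Along the record we simulate a play in which Prosecution follows its winning strategy. At position $(s,J,p)$ we also keep capitals $r_H\in(0,1)$, for $H\in J$, whose product is $p$. At the start of each phase they are all set to $\rho^{1/|J|}$. The protocol prescribes the $x$ chosen by Prosecution. When edge $e$ is observed, put
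\[
r'_H=r_H\,z_H(e),\qquad J'=\{H\in J\mid r'_H<1\}.
\]
If $J'$ is not ambiguous, announce a party that lies in all its members and end the simulation. The protocol is arbitrary from then on. Otherwise let Defence play $(e,J')$. This move is legal, because $p\le r_H$ and so $p\,z_H(e)\le r'_H<1$ for $H\in J'$. If $J'=J$, the new capitals $r'_H$ have the required product.

Since Prosecution wins, the simulation ends on every record in $W$. Let $P\in\PP_H(\sigma)$. A party outside $H$ is announced only if $r_H$ reaches $1$ in some phase. Given the start of a phase with $H\in J$, the capital $r_H$ is a supermartingale during that phase, and it starts at $\rho^{1/|J|}\le\rho^{1/N}$. There are at most $N$ phases, so Ville's inequality gives the bound.

(b) Put $\theta_m=(\rho/2^N)^{N-m}$. Take a protocol $\sigma$ and a judge with error below $\theta_0/n$. For $w\in W$ let $i(w)$ be the least among the most likely verdicts, and let $B_H=\{w\in W\mid i(w)\notin H\}$. On $B_H$ the verdict is outside $H$ with probability at least $1/n$. Hence $\sup_{P\in\PP_H(\sigma)}P(B_H)<\theta_0$.

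Apply Lemma~\ref{lem:martin} to $B_H$ with $r=\theta_0$ and $\Phi_u(g)=\max\{\langle q,g\rangle\mid q\in D_H(s_u,\sigma(u))\}$. Alternative~(ii) is impossible, since choosing a maximising $q$ at every $u$ gives a law in $\PP_H(\sigma)$. Let $h_H$ be the function from~(i).

Number the phases from $0$. The set $J$ shrinks with each new phase, so phase numbers are at most $N-2$. In phase $m$, after the finite record $u$, Prosecution plays $\sigma(u)$ and
\[
z_H(e)=\frac{h_H(ue)+\theta_m}{h_H(u)+\theta_m}.
\]
These are bets by~(i).

We claim that if phase $m$ starts at $v$ with the set $J$, then $h_H(v)\le\theta_m$ for all $H\in J$. This holds for $m=0$. Assume it for $m$. At any $u$ in that phase,
\[
p=\rho\prod_{H\in J}\frac{h_H(u)+\theta_m}{h_H(v)+\theta_m},
\]
and each factor is at least $1/2$. Therefore, for $H\in J$ and any edge $e$,
\[
p\,z_H(e)\ \ge\ \frac{\rho}{2^{N-1}}\cdot\frac{h_H(ue)+\theta_m}{h_H(v)+\theta_m}\ \ge\ \frac{\rho}{2^{N}}\cdot\frac{h_H(ue)}{\theta_m}\ =\ \frac{h_H(ue)}{\theta_{m+1}}.
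\]
So every $H$ that Defence retains has $h_H(ue)<\theta_{m+1}<1$. In particular the claim holds for $m+1$.

In an infinite play with record $w$, the set $J$ is eventually a fixed ambiguous set $J_\infty$. For $H\in J_\infty$ we have $h_H<1$ on every prefix of $w$, so $w\notin B_H$. If $w$ were in $W$, then $i(w)$ would lie in every member of $J_\infty$, which is impossible. Hence Prosecution wins. \qed
\end{proof}

\subsection{Two Parties}

The Moore machines of~\cite{KASL} read each other's attempts, while our protocols read only the record. With two parties this restriction costs little.

\begin{proposition}[Record-based protocols suffice]\label{prop:two}
Let $n=2$ and $\HH=\{\{0\},\{1\}\}$. Suppose that a judge achieves error $\eps$ when the prescribed mixed moves may depend on all earlier moves and edges. Then $\err(W)\le2\eps$.
\end{proposition}
\begin{sketch}
A deviator can respond to the conditional distribution of the other party's move given the record. Lemma~\ref{lem:martin} then yields a record-based strategy for each party. See Appendix~\ref{app:two}.
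\end{sketch}

For two parties, then, neither the condition $\err(W)=0$ nor the exponent of Section~\ref{sec:quant} depends on this restriction.

\section{Analysis}\label{sec:analysis}

We first solve the evidence game for $\omega$-regular conditions. We then count violations, using the fact that the bounds in~\eqref{eq:main} are the same for all systems.

\subsection{Deciding Blame}

A system is \emph{definable} if the sets $X_s$ and the relations $q\in D_H(s,x)$ are given by formulas of real arithmetic. These formulas may have further free variables, called \emph{parameters}. Every arena is a definable system.

\begin{lemma}[Definability]\label{lem:def}
From a definable system, a threat model and a parity condition $W$ one can compute a formula that defines $\gamma(W)$ as a function of the parameters.
\end{lemma}
\begin{proof}
Let $Q_k$ be the set of positions whose state has priority $k\in\{0,\dots,d\}$. For a set $Y$ of positions, let $\Pre(Y)$ consist of the positions where Prosecution has a move after which every legal reply leads into $Y$. On any game graph, finite or not, the winning region of a parity condition with finitely many priorities is the nested fixed point
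\[
\zeta_dY_d\cdots\zeta_0Y_0.\ \bigcup_k\big(Q_k\cap\Pre(Y_k)\big),
\]
where $\zeta_k$ is the greatest fixed point if priority $k$ favours Prosecution and the least otherwise~\cite{EJ,Wal}.

Call $Y$ \emph{upward closed} if it is closed under increasing $p$. Increasing $p$ leaves Prosecution's moves unchanged, can only remove replies, and does not decrease the next value of $p$. So $\Pre$ preserves upward closed sets, as do arbitrary unions and intersections. By induction on the nesting and transfinite iteration, each subexpression above is upward closed when its free variables are. All the fixed points may therefore be taken among upward closed sets.

For each of the finitely many pairs $(s,J)$, an upward closed set has a section of the form $\emptyset$, $(a,\infty)$ or $[a,\infty)$. It is thus coded by a fixed number of reals. Membership, inclusion and $\Pre$ are definable on these codes, with $\rho$ and the parameters as free variables. If a map on codes is definable, so is the statement that a code is its least, or its greatest, fixed point. Working outwards, we obtain a formula for the winning region, and from it a formula for $\gamma(W)$. \qed
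\end{proof}

\begin{theorem}[Decidability]\label{thm:decide}
Given an arena, a threat model and an $\omega$-regular set $W$, it is decidable
\begin{enumerate}
\item[(a)] whether $\err(W)=0$, and
\item[(b)] whether some protocol and judge have error exactly $0$.
\end{enumerate}
\end{theorem}
\begin{sketch}
By~\eqref{eq:main}, $\err(W)=0$ iff $\gamma(W)=0$, so (a) follows from Lemma~\ref{lem:def}. For~(b) we track the coalitions that could have produced the record. We look for a region in which play can be kept while the error is made arbitrarily small, and we restart inside it with summable errors. See Appendix~\ref{app:zero}.
\end{sketch}

This covers the safety conditions recognised by the contract automata of~\cite{KASL}, provided the record determines the run of the automaton. It also covers conditions such as ``reparations are needed infinitely often'' and ``some reparation is postponed forever''.

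\subsection{Quantitative Analysis}\label{sec:quant}

Now let some edges of the arena be marked as \emph{violations}.

\begin{definition}[Blame threshold]
For integers $T,B\ge1$, let $W_{T,B}$ be the set of records with at least $B$ violations among their first $T$ edges. The \emph{blame threshold} for error $\eps>0$ is
\[
\thr_\eps(T)=\min\{B\ge1\mid \err(W_{T,B})\le\eps\}.
\]
\end{definition}

The protocol and the judge may depend on $T$ and $\eps$. The error $\err(W_{T,B})$ is non-increasing in $B$, and $1\le\thr_\eps(T)\le T+1$. In Example~\ref{ex:robots} the threshold is bounded in $T$.

\begin{theorem}[Power law]\label{thm:power}
For every arena, threat model and set of violations there are a rational $\alpha\in[0,1]$ and an $\eps_0>0$ such that, for each fixed $\eps\in(0,\eps_0)$,
\[
\thr_\eps(T)=\Theta(T^\alpha)\qquad\text{as }T\to\infty.
\]
The exponent $\alpha$ is computable from these data.
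\end{theorem}
\begin{sketch}
We replace the two counters by coins. Each violation rings an alarm with probability about $1/B$, and each round ends the interaction with probability about $1/T$. Assigning blame at the alarm is about as hard as assigning it on $W_{T,B}$. The new system has a fixed graph with $T$ and $B$ as parameters, so its value $\gamma$ is a definable function of them. The growth of definable functions gives the exponent. See Appendix~\ref{app:power}.
\end{sketch}

No further restriction on the exponent holds.

\begin{theorem}[All exponents occur]\label{thm:all}
Every rational $\alpha\in[0,1]$ is the exponent of a deterministic arena with two parties and $\HH=\{\{0\},\{1\}\}$.
\end{theorem}
\begin{sketch}
Party~1 can cause violations by guessing numbers that party~0 picks. A near miss moves it along a ladder of guessing games, away from the only rung on which a correct guess is a violation. Party~0 can forge the outcome of any guess, so the guesses incriminate nobody. The lengths of the ladder and of the guessing ranges set the exponent. See Appendix~\ref{app:all}.
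\end{sketch}

\section{Related Work}\label{sec:related}

\noindent\textbf{Contracts and accountability.}
The logic of~\cite{KASL} and the contract model of Hvitved et al.~\cite{HKZ} derive blame from the clauses of a contract and a trace of what the parties did. We ask whether any rule can assign blame from a coarser record. Our two requirements on a judge correspond to completeness and fairness in the treatment of accountability by K\"usters et al.~\cite{KTV}.

\smallskip\noindent\textbf{Identifying deviators.}
The closest work is that of Alon et al.~\cite{Alon}. For visible moves and one deviator, they show that a protocol that fails with probability below $\eps$ has a judge with error at most $2\sqrt{(n-1)\eps}$. We take from them the definition of error and the Borel--Cantelli step in Theorem~\ref{thm:decide}(b).

With hidden moves, sets of suspects are tracked in~\cite{BBMU,Bouyer} to compute pure Nash equilibria. Berwanger and Ramanujam~\cite{BR} synthesise strategies with which the other players detect a deviator. They allow private observations, which we do not. These works concern deterministic strategies, so statistical evidence plays no part in them. With randomised strategies, the existence of equilibria in concurrent games is undecidable~\cite{BMS}. In repeated games, rank conditions that distinguish one player's deviations from another's serve as sufficient conditions for folk theorems~\cite{FLM}.

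\smallskip\noindent\textbf{Testing against adversaries.}
Error exponents for adaptive adversaries and adversarial channels are studied in~\cite{BHLP,Modak}. Testing by betting is developed in~\cite{SV} and used to detect strategic deviations in~\cite{GBJ}. In our problem the hypotheses always overlap, since every coalition may comply, and they have to be separated only on breaches. A sublinear amount of undetectable activity is familiar from the square-root law of covert communication~\cite{BGT}.

\smallskip\noindent\textbf{Stochastic games.}
Expressing nested fixed points in real arithmetic follows de~Alfaro and Majumdar~\cite{dAM}. Obtaining rational exponents from a discounted problem goes back to Bewley and Kohlberg~\cite{BK}. Discarding hypotheses in phases is also used for Markov decision processes with several possible environments~\cite{CDRS}, where each environment is a fixed transition function and not an adversary. To our knowledge the reduction to one register in Theorem~\ref{thm:main} is new, and it is what makes the first two methods applicable to blame.

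\section{Conclusions}\label{sec:concl}

We have characterised, up to a polynomial, how reliably a breach can be blamed on a deviating party when only the transitions of a finite arena are public. For $\omega$-regular conditions both vanishing error and zero error are decidable. For counted violations the blame threshold follows a power law, and the possible exponents are exactly the rationals in $[0,1]$.

Several questions remain. We have not determined the complexity of the decision problems, and we bound $\err(W)$ without computing it. Theorem~\ref{thm:decide} decides whether suitable protocols exist, but it neither bounds their memory nor shows that they are computable. Finally, with three or more parties, a protocol that reads hidden moves lets compliant parties act as witnesses for one another. Our results do not cover such protocols.

\appendix

\section{Proofs for Sections~\ref{sec:prelim} and~\ref{sec:blame}}

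\subsection{Proof of Lemma~\ref{lem:martin}}\label{app:martin}

Consider the following game of perfect information. A position is a finite record $u$ with a \emph{level} $c$, and play starts at $(\emp,r)$. Player~I picks $g\in[0,1]^{E_{s_u}}$ with $\Phi_u(g)\le c$. Player~II picks an edge $e$ with $g(e)<1$, and play moves to $(ue,g(e))$. Player~II wins if it can always move and the record is in $B$. Games with Borel winning sets over arbitrary sets of moves are determined~\cite[Theorem~20.5]{Kechris}.

Suppose Player~I has a winning strategy. Along a given record the strategy determines the levels, up to the first edge $e$ with $g(e)=1$. Let $h$ be the level before that edge, and $1$ from then on. This function satisfies~(i).

Suppose Player~II has a winning strategy, and fix $\eta>0$. We declare certain finite records \emph{live}, starting with $\emp$. To each live $u$ we attach a finite play that follows the strategy and has record $u$. Its level is denoted $l(u)$.

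Given a live $u$, let $m(e)$ be the supremum of $g(e)$ over the legal moves $g$ that the strategy answers with $e$, or $0$ if there is none. Then $\Phi_u(m)\ge l(u)$. Otherwise, by continuity, $g=\min(m+\delta,1)$ would be legal for a small $\delta>0$. Its answer $e$ has $g(e)<1$, so $g(e)=m(e)+\delta$, contradicting the definition of $m(e)$.

For each edge $e$ that answers some legal move, declare $ue$ live, and extend the play by such a move $g$ with $g(e)$ close to $m(e)$. Put $l=0$ on finite records that are not live. By continuity the choices can be made so that, for all $u$,
\[
\Phi_u(l(u\,\cdot))\ \ge\ l(u)-\eta\,2^{-|u|-1}.
\]
Take $g_u=l(u\,\cdot)$. For a law $P$ as in~(ii), the expected value of $l$ after any number of rounds is at least $r-\eta$. A record all of whose prefixes are live is in $B$, so outside $B$ the value of $l$ is eventually $0$. As $l\le1$, dominated convergence gives $P(B)\ge r-\eta$. \qed

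\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

We may assume $2\eps<1$. Fix $r\in(2\eps,1)$. Replace the judge by its most likely verdict, breaking ties towards party~0, and let $B_i\subseteq W$ be the set where it names $i$. When party $i$ follows the given protocol, $B_i$ has probability at most $2\eps$ whatever the other party does. Apply Lemma~\ref{lem:martin} to $B_i$ with
\[
\Phi_u(g)=\min_{x_i\in\Delta(A_i(s_u))}\ \max_{a\in A_{1-i}(s_u)}\langle\pi(s_u,x_i,a),g\rangle .
\]

Suppose (ii) holds, and take $\eta<r-2\eps$. We define a move $a(u)$ of party $1-i$ by induction on $|u|$. The moves already defined and the protocol of party $i$ determine the probability of $u$. If it is positive, they also determine the conditional distribution $x_i$ of the next move of $i$ given $u$. Let $a(u)$ maximise $\langle\pi(s_u,x_i,a),g_u\rangle$. The resulting law has $P_u=\pi(s_u,x_i,a(u))$, so $P(B_i)\ge r-\eta>2\eps$. This is a contradiction.

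So (i) holds for some $h$. Let party $i$ play at $u$ a minimiser in $\Phi_u(h(u\,\cdot))$. Then $h$ is a supermartingale whatever the other party does, and $B_i$ has probability at most $r$ by Ville's inequality. Doing this for both parties gives $\err(W)\le r$. \qed

\section{Proofs for Section~\ref{sec:analysis}}

\subsection{Proof of Theorem~\ref{thm:decide}}\label{app:zero}

Part~(a) follows from~\eqref{eq:main}, Lemma~\ref{lem:def} and quantifier elimination. It holds for all definable systems without parameters.

For~(b) we take $W$ to be a parity condition on states, so membership in $W$ does not depend on finite prefixes. Let $\Pos(s,x,e)$ be the set of $H\in\HH$ such that $q(e)>0$ for some $q\in D_H(s,x)$. For a protocol $\sigma$, define
\[
K_\sigma(\emp)=\HH,\qquad K_\sigma(ue)=K_\sigma(u)\cap\Pos(s_u,\sigma(u),e).
\]
Thus $H\in K_\sigma(u)$ iff $P(u)>0$ for some $P\in\PP_H(\sigma)$.

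Let $U$ be a set of pairs $(s,K)$ with $K\subseteq\HH$ ambiguous. We define $G^U$ as follows.
\begin{itemize}
\item Its states are the pairs in $U$ and all pairs $(s,K)$ with $K\subseteq\HH$ not ambiguous. A pair has the priority of its first component.
\item For states $(s,K)$ and $(e^+,K')$ with $e\in E_s$ and $K'\subseteq K$, there is a copy of $e$ from the first to the second.
\item An element $x\in X_s$ is allowed at $(s,K)$ if $(e^+,K\cap\Pos(s,x,e))$ is a state for every $e\in E_s$. The distributions for $H$ are those of $D_H(s,x)$, with each $e$ replaced by its copy leading to that state.
\end{itemize}
Call $U$ \emph{good} if two conditions hold. First, every state has an allowed $x$, so that $G^U$ is a definable system. Second, for every $(s,K)\in U$, the system $G^U$ started at $(s,K)$ with threat model $K$ has $\err(W)=0$. Goodness is decidable by~(a), and there are finitely many sets $U$. It remains to show that error $0$ is attained iff $(s_0,\HH)$ lies in a good set.

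Suppose that $\sigma$ and some judge have error $0$. Let $U$ consist of the pairs $(s_u,K_\sigma(u))$ whose second component is ambiguous. It contains $(s_0,\HH)$, and $\sigma(u)$ is allowed at $(s_u,K_\sigma(u))$. Every $x$ is allowed at the remaining states. Fix $u$ with $K_\sigma(u)$ ambiguous. The continuations of $\sigma$ and of the judge after $u$ give a protocol and a judge for $G^U$. We extend them arbitrarily to records whose second components disagree with $K_\sigma$, as these have probability $0$. For $H\in K_\sigma(u)$, any law that $H$ can produce after $u$ is the conditional law given $u$ of some $P\in\PP_H(\sigma)$ with $P(u)>0$. So the continuation has error $0$, and $U$ is good.

Conversely, let $U$ be good and contain $(s_0,\HH)$. We play in $G^U$ in epochs $k=1,2,\dots$. The second components can be recovered from the record and the earlier choices of $x$, so this defines a protocol $\sigma$ for the arena, and they equal $K_\sigma$. Suppose epoch $k$ starts at $(s,K)\in U$. By goodness and Theorem~\ref{thm:main} there are a protocol and an announcing rule for threat model $K$ whose probability of a wrong announcement is at most $2^{-k}$. We follow them until the announcement, which ends the epoch. If instead $K$ is not ambiguous, the epoch lasts one round and announces a party that lies in all members of $K$.

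On a record in $W$ every epoch ends. The judge names the least party that is announced infinitely often. Under $P\in\PP_H(\sigma)$, almost surely $H\in K_\sigma(u)$ for all prefixes $u$. So epoch $k$ announces a party outside $H$ with probability at most $2^{-k}$. By the Borel--Cantelli lemma this almost surely happens only finitely often, and the error is $0$. \qed

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}

For reals $t,b\ge1$ put $\lambda=1/(2t)$ and $\beta=1/(2b)$. The \emph{clocked system} adds independent coins to the arena. After each violation an alarm rings with probability $\beta$. After each round without an alarm the interaction halts with probability $\lambda$. Formally, each edge is split into at most three copies, with the alarm and halting copies leading to two new states that have one loop each. This system is definable with parameters $t$ and $b$.

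Its protocols are those of the arena, and its laws are obtained by running a law of the arena together with the coins. Let $W^*$ be the set of records on which the alarm rings. Put $a(t,b)=\err(W^*)$ and $g(t,b)=\gamma(W^*)$. By Lemma~\ref{lem:def} the function $g$ is definable, and by~\eqref{eq:main}
\begin{equation}\label{eq:ag}
a\le N g^{1/N},\qquad g\le 2^N(na)^{1/N}.
\end{equation}

\begin{lemma}[Counters and coins]\label{lem:clock}
For integers $T,B\ge1$ and reals $t,b\ge1$,
\begin{enumerate}
\item[(i)] $\err(W_{T,\lceil b\rceil})\le 8\,a(T,b)$, and
\item[(ii)] $a(t,b)\le\err(W_{T,B})+\frac{B}{2b}+\big(1-\frac1{2t}\big)^T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take a protocol and a judge for the clocked system with $t=T$, and put $B=\lceil b\rceil$. The judge has a verdict distribution for every finite record that ends in a violation, namely the one it uses if the alarm rings there. On $W_{T,B}$ we keep the protocol, pick $k\in\{1,\dots,B\}$ uniformly, and use the distribution for the $k$-th violation. If that violation occurs in round $j\le T$, the alarm rings there with probability
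\[
\beta(1-\beta)^{k-1}(1-\lambda)^{j-1}\ \ge\ \frac1{2B}\cdot\frac12\cdot\frac12 .
\]
So under each law the new probability of error is at most $8$ times the old one.

(ii) Take a protocol $\sigma$ and a judge for $W_{T,B}$. We may assume that the verdict depends only on the record up to the $B$-th violation. To arrange this, average it over the fully compliant continuation from that point. The error does not increase, because a coalition may itself start complying at that point.

In the clocked system we keep $\sigma$. We use this verdict if the $B$-th violation occurred by round $T$ and no later than the alarm, and an arbitrary verdict otherwise. The second case requires an alarm at one of the first $B-1$ violations, or no halt in the first $T$ rounds. These events have probability at most $B\beta$ and $(1-\lambda)^T$, where we toss the halting coins in all rounds. \qed
\end{proof}

\noindent\emph{The exponent.}
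For $\eta\in(0,1)$ and $t\ge1$ define
\[
f(\eta,t)=\inf\{b\ge1\mid g(t,b)<\eta\}.
\]
The expected number of rounds up to a halt is at most $1/\lambda$, so $a(t,b)\le\beta/\lambda=t/b$. By~\eqref{eq:ag}, $1\le f(\eta,t)\le C_\eta t$ for some constant $C_\eta$. The function $f$ is definable, so for each $\eta$ we have $f(\eta,t)=\Theta(t^{\alpha(\eta)})$ with $\alpha(\eta)$ a rational in $[0,1]$.

The graph of $f$ lies in the zero set of a non-zero polynomial $F(\eta,t,b)$. For all but finitely many $\eta$, the polynomial $F(\eta,\cdot,\cdot)$ is non-zero. Two of its monomials $t^ib^j$ and $t^{i'}b^{j'}$ must then have the same order of growth along $b=f(\eta,t)$, which gives $\alpha(\eta)=(i-i')/(j'-j)$. So $\alpha(\eta)$ takes finitely many values. It is non-increasing in $\eta$, because $f$ is. Hence it equals a constant $\alpha$ on some interval $(0,\eta_0)$.

\smallskip\noindent\emph{Upper bound.}
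Given $\eps>0$, pick $\eta<\eta_0$ with $8N\eta^{1/N}\le\eps$. There is $b\le f(\eta,T)+1$ with $g(T,b)<\eta$. By~\eqref{eq:ag} and Lemma~\ref{lem:clock}(i), $\err(W_{T,\lceil b\rceil})\le\eps$. Thus $\thr_\eps(T)\le f(\eta,T)+2=O(T^\alpha)$.

\smallskip\noindent\emph{Lower bound.}
Choose $\eps_0\le1/2$ with $2^N(4n\eps_0)^{1/N}\le\eta_0$. For $\eps<\eps_0$ put $\eta=2^N(4n\eps)^{1/N}$. For $T\ge2/\eps$ let $B=\thr_\eps(T)$, $b=B/(2\eps)$ and $t=\eps T/2$. Lemma~\ref{lem:clock}(ii) gives
\[
a(t,b)\ \le\ \eps+\eps+\exp(-1/\eps)\ \le\ 3\eps .
\]
So $g(t,b)<\eta$ by~\eqref{eq:ag}, and $\thr_\eps(T)\ge2\eps f(\eta,\eps T/2)=\Omega(T^\alpha)$.

\smallskip\noindent\emph{Computability.}
For a rational $c$, consider the statement that for all small enough $\eta$ there is $C\ge1$ with $t^c/C\le f(\eta,t)\le Ct^c$ for all $t\ge C$. It is a sentence of real arithmetic that we can compute, and it holds exactly for $c=\alpha$. We test the rationals in $[0,1]$ one after another. \qed

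\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

An arena without violations has exponent $0$. For $\alpha>0$ write $\alpha=1-k/\ell$ with integers $0\le k<\ell$.

\smallskip\noindent\emph{The arena.}
The states are \emph{rungs} $k,\dots,\ell$ and a state \emph{crashed}. Play starts on rung $k$. Rung $\ell$ has a single loop, which is not a violation. The state \emph{crashed} has a single loop, which is a violation. A rung $m<\ell$ has five edges:
\begin{itemize}
\item \emph{idle} is a loop, and \emph{miss} leads to rung $m+1$;
\item \emph{hit} leads to rung $m-1$ if $m>k$, and is a loop and a violation if $m=k$;
\item $\mathit{crash}_0$ and $\mathit{crash}_1$ lead to \emph{crashed}.
\end{itemize}
There are no other violations.

On rung $m<\ell$ moves are \emph{regular} or \emph{irregular}. The regular moves of party~0 are the numbers $0,\dots,m$, and its irregular moves are \emph{hit}, \emph{miss}, \emph{idle} and $\mathit{crash}_0$. The only regular move of party~1 is \emph{pass}, and its irregular moves are the \emph{guesses} $0,\dots,m$, \emph{idle} and $\mathit{crash}_1$. An irregular move also carries a bit chosen by the party. The edge is determined as follows.
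\begin{itemize}
\item Two regular moves give \emph{idle}.
\item Two irregular moves give $\mathit{crash}_c$, where $c$ is the sum of the bits modulo $2$.
\item A regular move against a move that names an edge gives that edge.
\item A number $a$ against a guess $j$ gives \emph{hit} if $a=j$, \emph{miss} if $a=j-1$, and \emph{idle} otherwise.
\end{itemize}

For a real $R\ge1$ we use the potential
\[
Y=\sum_{i=m+1}^{\ell}R^i+R^kZ,
\]
where $m$ is the current rung and $Z$ counts the hits made on rung $k$. On rung $m$ a hit adds $R^m$ to $Y$ and a miss subtracts $R^{m+1}$. If the number has distribution $\xi$, the guess $j$ therefore changes $Y$ in expectation by
\begin{equation}\label{eq:drift}
R^m(\xi_j-R\,\xi_{j-1}),\qquad\text{where }\xi_{-1}=0 .
\end{equation}
Initially $R^\ell\le Y\le\ell R^\ell$.

\smallskip\noindent\emph{Upper bound.}
Put $R=T^{1/\ell}$. Party~1 passes, and party~0 picks $a$ with probability proportional to $R^a$. The judge names party~1 if $\mathit{crash}_1$ occurs, and party~0 otherwise. If party~0 is the deviator, $\mathit{crash}_1$ is impossible and the judge is right.

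If party~1 is the deviator, $\mathit{crash}_0$ is impossible. So an error on $W_{T,B}$ requires $Z\ge B$ after $T$ rounds. The quantity~\eqref{eq:drift} is $0$ for $j\ge1$ and at most $1$ for $j=0$. Freezing $Y$ at a crash, we get $R^k\,\mathbb{E}[Z]\le\ell R^\ell+T$ after $T$ rounds, that is, $\mathbb{E}[Z]\le(\ell+1)T^\alpha$. Markov's inequality gives $\thr_\eps(T)\le\lceil(\ell+1)T^\alpha/\eps\rceil$.

\smallskip\noindent\emph{Lower bound.}
Let $C=864\,\ell^2(\ell+1)^2$ and $T\ge C$. Put
\[
R=(T/C)^{1/\ell},\quad B=\lceil R^{\ell-k}/2\rceil,\quad L=(\ell+1)R^\ell,\quad T'=\lfloor T/2\rfloor .
\]
Then $R^kB\le R^\ell$, so $B\le T/2$, and $Y\le L$ whenever $Z\le B$.

Fix any protocol $\sigma$. At each finite record $u$ we choose a sub-probability vector $\mu_u$ on the edges that lies below an element of $D_{\{0\}}(s_u,\sigma(u))$ and below an element of $D_{\{1\}}(s_u,\sigma(u))$. We run the process that draws edges from $\mu_u$ and is \emph{killed} with the missing probability. Within the first $T'$ rounds, it \emph{succeeds} when $Z$ reaches $B$ or a crash occurs, and it \emph{fails} when it is killed or reaches rung $\ell$. Until then it is \emph{running}. After success, failure or round $T'$ we take $\mu_u=\pi(s_u,\sigma(u))$.

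The surviving records carry a measure that lies below some law in $\PP_{\{0\}}(\sigma)$ and below some law in $\PP_{\{1\}}(\sigma)$. Successful records are in $W_{T,B}$, and each verdict is wrong for one of the two coalitions. So every judge has error at least half the probability of success.

Set $Y=0$ when the process is killed and $Y=6L$ at a crash, and freeze $Y$ on success or failure. We choose $\mu_u$ so that $Y$ grows in expectation by at least $1/(2\ell^2)$ in each running round. Let $y$ be the larger of the two parties' probabilities of an irregular move under $\sigma(u)$.

\emph{Case $yL\le1/(2\ell^2)$.}
Let $\xi$ be the distribution of party~0's move, conditioned on being regular. Some guess $j$ makes~\eqref{eq:drift} at least $1/\ell^2$. Otherwise induction on $j$ would give
\[
\xi_j<\frac{1+R+\dots+R^j}{\ell^2R^m}\le\frac1\ell\qquad(0\le j\le m<\ell),
\]
and $\xi$ would sum to less than $1$. Let $\nu$ be the distribution of the edge when this guess meets $\xi$. A deviating party~1 makes the guess, and a deviating party~0 names an edge drawn from $\nu$. Both resulting distributions lie above $\mu_u=(1-y)\nu$. The expected growth is at least $1/\ell^2-yL\ge1/(2\ell^2)$.

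\emph{Case $yL>1/(2\ell^2)$.}
Let $i$ be a party whose prescribed move is irregular with probability $y$. A deviating party $1-i$ plays \emph{idle}. A deviating party $i$ plays $\mathit{crash}_i$ with probability $y$ and \emph{idle} otherwise. Each picks its bit uniformly. Both resulting distributions lie above the vector $\mu_u$ that gives $(1-y)^2$ to \emph{idle} and $y/2$ to $\mathit{crash}_i$. The expected growth is at least $3yL-2yL>1/(2\ell^2)$.

Let $p_{\mathrm{suc}}$ and $p_{\mathrm{run}}$ be the probabilities that, after round $T'$, the process has succeeded or is still running. Since $0\le Y\le6L$, we have $p_{\mathrm{run}}T'/(2\ell^2)\le6L$. With $T'\ge T/3$ this gives
\[
p_{\mathrm{run}}\le\frac{36\,\ell^2(\ell+1)}{C}=\frac1{24(\ell+1)} .
\]
On failure, $Y\le R^k(B-1)\le R^\ell/2$. As $Y$ is a submartingale that starts at $R^\ell$ or above,
\[
R^\ell\le\frac{R^\ell}2+6L\,(p_{\mathrm{suc}}+p_{\mathrm{run}}).
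\]
So $p_{\mathrm{suc}}+p_{\mathrm{run}}\ge1/(12(\ell+1))$, and $p_{\mathrm{suc}}\ge1/(24(\ell+1))$.

Hence $\err(W_{T,B})\ge1/(48(\ell+1))$. For every $\eps$ below this constant, $\thr_\eps(T)>B\ge\frac12(T/C)^\alpha$. \qed

\end{document}
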